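# Hidden Units Cannot Replace Three-Body Interactions in Bounded-Weight Quantum Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical Boltzmann machine with two-body couplings can reproduce higher-order interactions exactly by using hidden units. We prove that this fails for quantum Boltzmann machines. We construct three-local thermal states of $n$ qubits, at constant temperature and interaction strength, whose fidelity with every two-local machine of weight $W$ is at most $2e^{-n/\mathrm{poly}(W)}$. The number of hidden units and the interactions among them are unrestricted. Weights polynomial in $n$ are therefore necessary, and at constant weight the Rényi training loss is $\Omega(n)$ throughout the parameter space. At constant weight the separation also holds for bounded-degree targets and for typical random power-law chains, and it holds between any two consecutive localities. The proof rests on a new property of the maximal Rényi divergence: an arbitrarily weak field on one spin can make two thermal states nearly singular with respect to it. We also exhibit nearest-neighbor thermal states that no generative model with noisy outputs can approximate.

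## Introduction

Generative training assumes that a model with enough hidden units can represent the data, so that the difficulty lies in finding the weights. For classical Boltzmann machines this is a theorem. Each higher-order term of an energy function can be replaced by a few hidden units with two-body couplings [4, 5]. For a bounded-degree target, the replacement is exact and the weights do not grow with the system.

The corresponding question for quantum Boltzmann machines (QBMs) [2, 3] arises in the work of Kieferová, Ortiz Marrero and Wiebe [1], who proposed the maximal Rényi divergence as a training loss. They trained regularized two-local QBMs on random three-local thermal states. The fidelity stalled and hidden units did little to help, and they suggested that the models might be reaching their capacity. They also left open whether their training is robust to noise.

Here we show that there is a limit on capacity which no number of hidden units can remove. Some three-local thermal states can be generated by a two-local QBM only if its weights grow as a power of the number of visible units. This is a statement about the model class, so it applies to every loss function, initialization and optimizer. Noisy outputs lead to a similar limit.

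Perturbative gadgets reduce locality to any inverse-polynomial accuracy using polynomially large weights [6, 7], so our bound is optimal up to the exponent. Weaker couplings suffice for easier tasks, such as approximating the ground energy density [8] or extrapolating expectation values [9]. Earlier obstructions concern ground states without hidden units [10, 11], gadgets that must reproduce a spectrum and remain valid when other terms are added [12], or randomly chosen machines [13]. Our bound asks the machine to match only one marginal at one constant temperature, and it covers every choice of hidden system.

We use three ideas from earlier work.

- Error-detecting codes are far from the ground states of low-locality Hamiltonians [10].
- Stationarity of a state imposes linear constraints on its Hamiltonian [17].
- Imaginary-time evolution can blow up on branching trees, as discovered by Bouch [14]. Our trees use kinetic constraints of the kind found in the quantum East model [16].

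A thermal state has a constant density of errors, so it does not resemble a code. Our main step is to show that it can nevertheless distinguish a newly applied error from a thermal one.

## 1 Preliminaries

The temperature is $1$ throughout, and the thermal state of $H$ is $e^{-H}/\mathrm{Tr}\,e^{-H}$. A Pauli string $P$ acts on $|P|$ qubits. On a line, $\ell(P)$ is the number of sites in the shortest interval containing them. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

### 1.1 Quantum Boltzmann Machines

**Definition.** A *$k$-local QBM* on $n$ visible qubits is a Hamiltonian
$$G=\sum_{1\le |P|\le k}P\otimes B_P+I\otimes G_h .$$
Here $B_P$ and $G_h$ are Hermitian operators on any finite-dimensional hidden space, and $B_P$ is a scalar when $|P|=k$. Its *weight* is $\max_i\sum_{P\ni i}\|B_P\|$, where $i$ ranges over the visible qubits. Its output is $\sigma_v=\mathrm{Tr}_h\,e^{-G}/\mathrm{Tr}\,e^{-G}$.

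Every $k$-local Hamiltonian on visible and hidden qubits has this form. The definition places no condition on the strength or locality of $G_h$. We use the same notion of weight for target Hamiltonians, which have no hidden units.

### 1.2 Rényi Divergences

The maximal Rényi divergence is
$$\widetilde D_a(\rho\|\sigma)=\frac1{a-1}\log\mathrm{Tr}\big[\sigma(\sigma^{-1/2}\rho\,\sigma^{-1/2})^a\big].$$
It is nondecreasing in $a$. Let $F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1$ be the fidelity and $S$ the relative entropy. In either order of the arguments, $\widetilde D_2\ge S\ge-2\log F$. For any Hermitian $\Phi$, Hölder's inequality gives
$$F(\rho,\sigma)^2\le \mathrm{Tr}(\sigma e^{\Phi})\,\mathrm{Tr}(\rho e^{-\Phi}).\tag{1}$$

## 2 Limits of Hidden Units

**Theorem 1** (Proof in Supplementary Material C). *Fix $k\ge2$, $\alpha>0$ and $\gamma>0$. There are constants $J$ and $C$ with the following property. For every $n$ there are $(k+1)$-local Hamiltonians $H^{(1)},H^{(2)}$ on a line of $n$ qubits, of weight at most $J$, in which each Pauli string $P$ has coefficient at most $J\ell(P)^{-\alpha}$ in magnitude. For every $W\ge2$ and every $k$-local QBM of weight at most $W$, their thermal states satisfy*

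1. $F(\rho^{(1)},\sigma_v)\le 2\exp(-n/W^{C})$,
2. $F(\rho^{(2)},\sigma_v)\le 2\exp(-n\,e^{-CW^{\gamma}})$.

*Moreover, each qubit lies in at most $C$ terms of $H^{(2)}$.*

Constant fidelity thus requires $W\ge n^{\Omega(1)}$ for the first target, and $W\in\Omega(\log^{1/\gamma}n)$ for the bounded-degree target. Both losses of [1] obey
$$\widetilde D_2(\sigma_v\|\rho^{(1)}),\ \ \widetilde D_2(\rho^{(1)}\|\sigma_v)\ \ge\ 2n/W^C-\log 4$$
for all parameter values. The next two subsections give the construction.

### 2.1 Thermal states that are nearly singular

Put $d=k+1$ and fix $\kappa\ge4$. Given integers $\Delta_0,\Delta_1,\dots$, define
$$N_h=\Delta_0\cdots\Delta_{h-1},\qquad w_h=N_{h+1}^{-\kappa}.$$
The tree $\mathcal T_0$ is one qubit. The tree $\mathcal T_{h+1}$ consists of a root qubit and $2d\Delta_h$ copies of $\mathcal T_h$. The copies are labeled by a color $c\in\{0,1\}$, a group $j\le\Delta_h$ and a member $i\le d$. For a switch $s\in\{0,1\}$, set
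$$K_0(s)=J|1\rangle\langle1|-s\,w_0X,$$
$$K_{h+1}(s)=-s\,w_{h+1}X_{\rm root}+\sum_{z\in\{0,1\}}|z\rangle\langle z|_{\rm root}\otimes\sum_{c,j,i}K_h^{(c,j,i)}(\delta_{z,c}).$$
A qubit can flip only while its parent's value equals its color. Since $K_h(s)=K_h(0)-sw_hX_{\rm root}$, these Hamiltonians are two-local. Let $\rho_{h,s}$ be the thermal state of $K_h(s)$.

**Lemma 2** (Proof in Supplementary Material A). *Suppose that every $\Delta_h$ exceeds a constant depending only on $k$, that $\sum_hd^{-h}\log N_{h+1}\le\Gamma$, and that $J$ is large enough in terms of $k,\kappa,\Gamma$. For each $h$ there is an operator $y_h$ on $\mathcal T_h$, with $\|y_h\|\le e^{Jd^h}$, such that*

1. $\|(y_h-I)\rho_{h,1}^{1/2}\|_2\le 2N_h^{-1/4}$,
2. $\|y_h\,\rho_{h,0}^{1/2}\|_2\le 4e^{-Jd^h/8}$,
3. $\|y_hP\rho_{h,s}^{1/2}\|_2\le 2(JN_{h+1}^{\kappa+1})^{|P|}$ *for $s\in\{0,1\}$ and $1\le|P|\le k$.*

So $y_h$ nearly fixes one thermal state and nearly annihilates the other, although their Hamiltonians differ only by the field $w_h$ on one qubit.

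**Corollary 3.** *Take all $\Delta_h$ equal, so that the degree is bounded. As $h\to\infty$, we have $S(\rho_{h,1}\|\rho_{h,0})\to0$, while $\widetilde D_a(\rho_{h,1}\|\rho_{h,0})\to\infty$ for every $a\ge1/2$.*

*Proof.* The relative entropy is at most $2w_h$. We have $\widetilde D_{1/2}=-2\log\mathrm{Tr}M$, where $M$ is the geometric mean of the two states. It factors as $M=\rho_{h,1}^{1/2}U\rho_{h,0}^{1/2}=\rho_{h,0}^{1/2}U^\dagger\rho_{h,1}^{1/2}$ with $U$ unitary. Hence
$$\mathrm{Tr}M=\mathrm{Tr}[(I-y_h)M]+\mathrm{Tr}[y_hM]\le\|(I-y_h)\rho_{h,1}^{1/2}\|_2+\|y_h\rho_{h,0}^{1/2}\|_2\to0.\qquad\square$$

For long-range chains, a local perturbation was recently shown to make the max-relative entropy diverge [15]. One exceptional direction suffices for that. Divergence at order $1/2$ involves almost all of the thermal probability, which is what we need.

### 2.2 An inequality obeyed by every machine

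A *block* of height $L$ has a probe qubit $0$ and core qubits $1,\dots,k$. Define the commuting operators
$$S_1=X_1\cdots X_k,\qquad S_a=Z_{a-1}Z_a\quad(2\le a\le k),\qquad \Pi_a=(I+S_a)/2 .$$
Each $\Pi_a$ is the switch for its own $gd$ copies of $\mathcal T_L$, where $g$ is a constant:
$$H_{\rm blk}=-S_1Z_0+\sum_{a=1}^k\ \sum_{\text{trees of }a}\big(K_L(0)-w_L\Pi_aX_{\rm root}\big).$$
This Hamiltonian is $(k+1)$-local. Let $\rho_{\rm blk}$ be its thermal state.

**Lemma 4** (Proof in Supplementary Material B). *In the setting of Lemma 2, take $g$, then $J$, then $L$ large enough. Let $G$ be a $k$-local QBM of weight at most $N_L$ whose visible qubits form one block. There is an observable $O$ on the block, with $\|O\|\le e^{O(d^L)}$, such that*
$$\mathrm{Tr}(\sigma_vO)\le1/8,\qquad \mathrm{Tr}(\rho_{\rm blk}O)\ge5/8 .$$
*It depends on $G$ only through the scalars $B_P$ for which $P$ acts on all $k$ core qubits.*

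The trees force any machine that imitates the block to approximately conserve every $S_a$. A term that conserves them all and depends on $S_1$ already acts on $k$ qubits. It therefore cannot couple $S_1$ to the probe or to a hidden unit.

## 3 Application: Random Hamiltonians

The obstruction also applies to typical targets.

**Corollary 5** (Proof in Supplementary Material C). *Let $\alpha>k$, and let $J$ be large enough in terms of $k$ and $\alpha$. Let $\rho$ be the thermal state of the $n$-qubit chain*
$$H=\sum_{1\le|P|\le k+1}\theta_P\,\ell(P)^{-\alpha}P,$$
*where the $\theta_P$ are independent and uniform on $[-J,J]$. For every $W$ there is $c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$, every $k$-local QBM of weight at most $W$ has $F(\rho,\sigma_v)\le e^{-cn}$.*

## 4 Application: Training Under Noise

Let $\mathcal N_p$ replace a qubit by the maximally mixed state with probability $p$. Any model whose visible qubits suffer this noise at the last step outputs $\mathcal N_p^{\otimes n}(\omega)$ for some state $\omega$. Thermal states are mixed, so one might hope that training can absorb weak noise. For commuting Hamiltonians a suitable $\omega$ does exist.

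**Proposition 6** (Proof in Supplementary Material D). *Let $H$ be a sum of commuting terms. Suppose the terms acting on any one qubit have total norm at most $J$ and together involve at most $D$ qubits. If $p\le2^{-D-1}e^{-2J}$, then the thermal state equals $\mathcal N_p^{\otimes n}(\omega)$ for some state $\omega$.*

A simpler version of our trees shows that this fails in general.

**Theorem 7** (Proof in Supplementary Material D). *For every $\gamma\in(0,1)$ there are $J,c>0$ with the following property. For each $p\in(0,1]$ there are nearest-neighbor Hamiltonians of weight at most $J$, on arbitrarily large square lattices of $n$ qubits, whose thermal states satisfy*
$$\max_\omega F\big(\rho,\mathcal N_p^{\otimes n}(\omega)\big)^2\le\exp(-c\,p^{1+\gamma}n).$$

Ignoring the noise and taking $\omega=\rho$ gives $F^2\ge(1-p)^n$. The power of $p$ is therefore optimal up to $\gamma$.

## 5 Conclusion

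At bounded weight, the locality hierarchy of QBMs is strict even with unlimited hidden units, whereas the classical hierarchy collapses for bounded-degree targets. Equilibrium data can thus certify that a three-body interaction is not mediated by two-body couplings of moderate strength.

These results are asymptotic. The constants are large and the loss per qubit is small, so they do not by themselves explain the four-qubit experiments of [1]. They also concern machines whose visible units are the data qubits, with no decoding circuit applied. We have not determined the optimal exponent in Theorem 1, whether bounded-degree targets can force polynomial weights, or whether the separation holds for strictly finite-range lattice targets.

# Supplementary Material

## A Proof of Lemma 2: Nearly Singular Thermal States

In this section, implied constants depend only on $k$. Write
$$M_h=2d\Delta_h,\qquad \eta_h=1/N_{h+1},\qquad \bar\nu_h=8Jd^h/w_h .$$
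Since $\kappa\ge4$ and the $\Delta_h$ are large,
$$M_hw_h+w_{h+1}\le\eta_h,\qquad M_h\sqrt{w_h}\le2d\eta_h,\qquad \sum_h2\eta_h\le\log2 .$$
Take $J$ so large that
$$\sum_{h\ge0}d^{-h}\log(\bar\nu_{h+1}/\eta_h)\le J/8.\tag{2}$$
This is possible because the left side is at most $O(\log J)+(\kappa d+1)\Gamma$.

### A.1 Time-dependent switches

A *schedule* is a piecewise constant function $s:[0,1]\to\{0,1\}$. Let $s_\tau$ be the indicator of $[\tau,1]$. Define $T_h^t[s]$ by $\partial_tT_h^t=-T_h^tK_h(s(t))$ and $T_h^0=I$. The off-diagonal entries of $-K_h(s)$ are nonnegative and increase with $s$, and the diagonal does not depend on $s$. Hence the entries of $T_h^t[s]$ are nonnegative and increase with $s$.

Put
$$Z_h=\mathrm{Tr}\,e^{-K_h(1)},\qquad \psi_h[s]=T_h^{1/2}[s]/\sqrt{Z_h},\qquad e_h=\psi_h[1]=\rho_{h,1}^{1/2},$$
where the superscript on $T$ denotes time. We have $\mathrm{Tr}\,e^{-K_h(0)}\ge e^{-w_h}Z_h$, and $(b-a)^2\le b^2-a^2$ for $0\le a\le b$. Monotonicity therefore gives, for every schedule,
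$$e^{-w_h}\le\frac{\mathrm{Tr}\,T_h^1[s]}{Z_h}\le1,\qquad e^{-w_h}\le\|\psi_h[s]\|_2^2\le1,\qquad\|\psi_h[s]-e_h\|_2\le\sqrt{w_h}.\tag{3}$$

The Dyson expansion in the flips of the root reads
$$T_{h+1}^t[s]=\sum_{m\ge0}w_{h+1}^m\int_{0<t_1<\dots<t_m<t}\ \prod_{l}s(t_l)\,dt_l\ \sum_z|z\rangle\langle z\oplus m|\otimes\bigotimes_vT_h^t[s^v].\tag{4}$$
Here the root starts at $z$ and flips at the times $t_l$. The schedule $s^v$ of the subtree $v$ equals $1$ while the root's value equals the color of $v$. By (3),
$$e^{-M_hw_h}\le Z_{h+1}/(2Z_h^{M_h})\le e^{w_{h+1}}.\tag{5}$$

Define the entrywise nonnegative operators
$$y_0=\nu_0|0\rangle\langle1|,\qquad y_{h+1}=\nu_{h+1}\sum_c|c\rangle\langle1-c|\otimes\frac1{\Delta_h}\sum_{j}\prod_{i=1}^dy_h^{(c,j,i)},$$
with $\nu_h>0$ chosen so that $\mathrm{Tr}(y_h\rho_{h,1})=1$.

When (4) is multiplied on the left by the color-$c$ term of $y_{h+1}$, the root must start at $1-c$. The subtrees carrying $y_h$ then have schedule $0$ if $m=0$, schedule $s_{t_1}$ if $m=1$, and a schedule at most $s_{t_1}$ if $m\ge2$. We use this observation in each of the next three steps.

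### A.2 The mean

Let $f_h(\tau)=\mathrm{Tr}(y_hT_h^1[s_\tau])/Z_h$, so that $f_h(0)=1$. We claim that
$$f_h(\tau)\le e^{-Jd^h\tau/2},\qquad \nu_h\le\bar\nu_h.\tag{6}$$

For $h=0$, put $\Omega=\sqrt{J^2+4w_0^2}$. Direct calculation gives
$$f_0(\tau)\propto e^{-J\tau/2}\sinh\big(\Omega(1-\tau)/2\big),\qquad \nu_0w_0=\Omega\coth(\Omega/2)\le8J .$$

For the recursion, insert (4) and group the terms by the first flip time $t$. Only odd $m$ contribute to the trace. Divide the trace over each subtree by $Z_h$. By (3), the term $m=1$ is at least $e^{-M_hw_h}f_h(t)^d$. By monotonicity, all terms together are at most $e^{w_{h+1}}f_h(t)^d$. With (5), this gives
$$f_{h+1}(\tau)=\nu_{h+1}w_{h+1}\int_\tau^1\vartheta(t)f_h(t)^d\,dt,\qquad|\log\vartheta|\le\eta_h,\tag{7}$$
where $\vartheta$ does not depend on $\tau$. In particular $f_h>0$ on $[0,1)$, and $\nu_h$ is well defined.

We now maintain bounds
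$$a_h^-\le-f_h'(\tau)/f_h(\tau)\le a_h^+/(1-\tau).$$
Since $1\le\coth x\le1+1/x$, we may take $a_0^-=J$ and $a_0^+=J+2$. For $t\ge\tau$, the bounds at height $h$ imply
$$\Big(\frac{1-t}{1-\tau}\Big)^{a_h^+}\le\frac{f_h(t)}{f_h(\tau)}\le e^{-a_h^-(t-\tau)},\qquad\text{so}\qquad\frac{1-\tau}{da_h^++1}\le\int_\tau^1\frac{f_h(t)^d}{f_h(\tau)^d}\,dt\le\frac1{da_h^-}.$$
By (7) we may take $a_{h+1}^-=e^{-2\eta_h}da_h^-$ and $a_{h+1}^+=e^{2\eta_h}(da_h^++1)$. Hence $a_h^-\ge Jd^h/2$ and $a_h^+\le3Jd^h$. The first of these bounds $f_h$. Setting $\tau=0$ in (7) gives
$$\nu_{h+1}w_{h+1}\le2(da_h^++1)\le8Jd^{h+1},$$
which proves (6).

Since $\|y_{h+1}\|\le\bar\nu_{h+1}\|y_h\|^d$ and $\bar\nu_0\le\bar\nu_1$, condition (2) also gives $\|y_h\|\le e^{Jd^h}$.

### A.3 The fluctuations

Define $\beta_0=J/2$ and $\beta_{h+1}=d\beta_h-2\log(\bar\nu_{h+1}/\eta_h)$. By (2),
$$Jd^h/4\le\beta_h\le Jd^h/2,\qquad \bar\nu_{h+1}e^{-\beta_h/2}\le1.\tag{8}$$
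For $0\le\tau\le1/2$, let $u_h(\tau)=y_h\psi_h[s_\tau]$. Since $T_h^1[s_\tau]=T_h^{1/2}[s_\tau]e^{-K_h(1)/2}$, we have $\langle e_h,u_h(\tau)\rangle=f_h(\tau)$. Thus $f_h(\tau)e_h$ is the orthogonal projection of $u_h(\tau)$ onto the line through $e_h$. We prove by induction that
$$\|u_h(\tau)-f_h(\tau)e_h\|_2\le\delta_he^{-\beta_h\tau},\qquad\delta_h=2N_h^{-1/4}.\tag{9}$$
With (6) and monotonicity, (9) implies
$$\|y_h\psi_h[s]\|_2\le3e^{-\beta_h\tau}\quad\text{whenever }s\le s_\tau.\tag{10}$$

*Base case.* The ground state of $K_0(1)$ has overlap at most $w_0/J$ with $|1\rangle$. The other eigenvalue is at least $J$, and $Z_0\ge1$. Hence
$$\|u_0(\tau)\|_2\le\nu_0\Big(\frac{w_0}Je^{-J\tau}+e^{-J/2}\Big)\le2e^{-J\tau/2}$$
for large $J$, because $\nu_0w_0/J\to1$ and $w_0\ge e^{-\kappa\Gamma}$. This implies (9).

*Inductive step.* Write $\nu=\nu_{h+1}$, $w=w_{h+1}$ and $\zeta=(2Z_h^{M_h}/Z_{h+1})^{1/2}=1+O(\eta_h)$. By (4),
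$$u_{h+1}(\tau)=\nu\zeta\sum_mw^m\int_{\tau<t_1<\dots<t_m<1/2}\frac1{\sqrt2}\sum_c|c\rangle\langle(1-c)\oplus m|\otimes U_c .$$
Here $U_c$ is an average over $j$ of tensor products. Each has the factor $y_h\psi_h[s^v]$ on the $d$ members of the group $(c,j)$, and $\psi_h[s^v]$ on all other subtrees. By (10),
$$\|U_c\|_2\le3^de^{-d\beta_ht_1},$$
where $t_1=1/2$ if $m=0$. By (6) and (8),
$$\nu w\int_\tau^\infty e^{-d\beta_ht}\,dt\le32e^{-\beta_{h+1}\tau}.\tag{11}$$

The term $m=0$ has norm $O(\bar\nu_{h+1}e^{-d\beta_h/2})=O(\eta_he^{-\beta_{h+1}/2})$. By (11), the terms with $m\ge2$ have total norm $O(we^{-\beta_{h+1}\tau})$.

For $m=1$, replace each factor $\psi_h[s^v]$ outside the group $(c,j)$ by $e_h$. By (3), this changes $U_c$ by $O(\eta_he^{-d\beta_ht_1})$. On the group itself write
$$u_h(t_1)^{\otimes d}=f_h(t_1)^de_h^{\otimes d}+\xi .$$
Then $\xi$ is orthogonal to $e_h^{\otimes d}$, and $\|\xi\|_2=O(\delta_he^{-d\beta_ht_1})$. The $\Delta_h$ error terms, one for each group, are therefore mutually orthogonal. Averaging them gives
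$$\big\|U_c-f_h(t_1)^de_h^{\otimes M_h}\big\|_2=O\big(\eta_h+\delta_h/\sqrt{\Delta_h}\big)\,e^{-d\beta_ht_1}.$$
By (11), the main terms integrate to a multiple of $\bar e=(I/\sqrt2)\otimes e_h^{\otimes M_h}$ with coefficient $O(e^{-\beta_{h+1}\tau})$. Equations (3)–(5) also give $\|e_{h+1}-\bar e\|_2=O(\eta_h)$.

The distance from $u_{h+1}(\tau)$ to the line through $e_{h+1}$ is thus
$$O\big(\eta_h+\delta_h/\sqrt{\Delta_h}\big)e^{-\beta_{h+1}\tau}=O(\Delta_h^{-1/4})\,\delta_{h+1}e^{-\beta_{h+1}\tau}.$$
For large $\Delta_h$ this proves (9).

Part 1 of the lemma is (9) at $\tau=0$. Part 2 is (10) at $\tau=1/2$, since $\rho_{h,0}^{1/2}=\psi_h[0]/\|\psi_h[0]\|_2$ and $\|\psi_h[0]\|_2\ge3/4$.

### A.4 Pauli errors

Let $\Lambda_h=JN_{h+1}^{\kappa+1}$. We show that
$$\|y_hP\psi_h[s]\|_2\le\Lambda_h^{|P|}$$
for every schedule and $1\le|P|\le k$. For $h=0$ the left side is at most $\bar\nu_0\le\Lambda_0$.

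At height $h+1$, expand by (4). Bound the subtrees carrying $y_h$ by the inductive hypothesis if $P$ touches them, and by (10) otherwise. Every other subtree contributes a factor of at most $1$.

- If $P$ acts on the root, the total is $O(\bar\nu_{h+1}\Lambda_h^{|P|-1})$.
- If it does not, each group has an untouched member, because $d>k$. Hence $\|U_c\|_2\le3^d\Lambda_h^{|P|}e^{-\beta_ht_1}$. By (8) and $\bar\nu_{h+1}w_{h+1}/\beta_h\le32d$, the total is $O(\Lambda_h^{|P|})$.

Both $\Lambda_{h+1}/\Lambda_h$ and $\Lambda_{h+1}/\bar\nu_{h+1}$ are at least $\min_l\Delta_l/8$, which absorbs the constants. Normalizing $\psi_h[0]$ as above gives part 3. $\square$

## B Proof of Lemma 4: The Inequality for One Block

Write $N=N_L$ and $R_0=(\kappa+3)k+10$. Take $g\ge k+4R_0$ and $J\ge8\Gamma R_0$. Implied constants may now depend on $k,\kappa,\Gamma,g,J$, but not on $L$ or $G$. We take $\Delta_L$ bounded independently of $L$, as it is in both applications of the lemma.

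We have $|\mathcal T_h|\le(3d)^hN_h\le N_h^2$. For large $L$ the block has $b\le N^2$ qubits, and the bound in part 3 of Lemma 2 is at most $N^{(\kappa+2)|P|}$.

**Detecting a new error.** Split the trees of $a$ into $g$ groups of $d$. Let $A_{a,j}$ be the product of the operators $y_L$ over the $j$-th group. Define
$$R_a=\prod_{j=1}^g(I-A_{a,j}),\qquad Y_a=(I-\Pi_a)(I-R_a),$$
$$E_{a,P}=Y_aP-(I-\Pi_a)P\Pi_a,\qquad Q=\sum_a\sum_{|P|\le k}E_{a,P}^\dagger E_{a,P}.$$
The sum includes $P=I$, for which $E_{a,I}=Y_a$. We claim that
$$\mathrm{Tr}(\rho_{\rm blk}Q)=O(N^{-20}).\tag{12}$$

Write $\rho_{\rm blk}=\sum_xp_x|x\rangle\langle x|\otimes\omega_x$, where $x$ runs over the joint eigenbasis of $S_1,\dots,S_k,Z_0$. The state $\omega_x$ is a product over trees. Those of $a$ are in $\rho_{L,1}$ if $S_a=1$, and in $\rho_{L,0}$ otherwise.

If $S_a=1$, then $E_{a,P}$ acts on $|x\rangle\langle x|\otimes\omega_x^{1/2}$ as $-(I-\Pi_a)R_aP$. At least $g-k$ groups are untouched by $P$. Each contributes a factor $O(N^{-1/4})$, by part 1 of Lemma 2. The other groups together contribute $O(N^{(\kappa+2)k})$.

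If $S_a=-1$, it acts as $(I-\Pi_a)(I-R_a)P$. Expand $I-R_a$ into fewer than $2^g$ nonconstant monomials in the $A_{a,j}$. Each monomial applies $y_L$ to at least one tree untouched by $P$. By part 2, that tree contributes at most $4e^{-Jd^L/8}\le4N^{-R_0}$, where we used $\log N\le\Gamma d^L$. The other trees together contribute $O(N^{(\kappa+2)k})$.

In both cases the norm is $O(N^{-k-10})$. Squaring and summing over the $O(N^{2k})$ strings $P$ proves (12).

**The observable.** Write $G=V+I\otimes G_h$ with $V=\sum_PP\otimes B_P$. Then
$$\Theta:=\sum_P\|B_P\|\le bN\le N^3.$$
Let $\bar V$ and $\bar G$ be the averages of $V$ and $G$ under conjugation by the group generated by $S_1,\dots,S_k$.

A term survives this averaging only if its core part belongs to the group, up to sign. The group elements containing the factor $S_1$ act on all $k$ core qubits. The corresponding terms therefore act on nothing else and have scalar coefficients. Thus
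$$\bar G=S_1\,\phi(S_2,\dots,S_k)+G',$$
where $\phi$ is a real function and $G'$ acts on the core only through $S_2,\dots,S_k$.

Put $\mu=\tanh\phi$. In the thermal state $\bar\sigma$ of $\bar G$, summing over $S_1=\pm1$ gives
$$\mathrm{Tr}[\bar\sigma(S_1+\mu)Z_0]=0.\tag{13}$$
Define
$$O=(S_1+\mu)Z_0-N^{19}Q.$$
Lemma 2 and $N\le e^{\Gamma d^L}$ give $\|O\|\le e^{O(d^L)}$.

**Its value in the target.** The probability $p_x$ is proportional to $e^{S_1Z_0}$ times a factor in $[e^{-kgdw_L},1]$. With (12), this gives $\mathrm{Tr}(\rho_{\rm blk}O)=\tanh1+o(1)\ge5/8$, uniformly in $\phi$.

**Its value in the machine.** Let $\sigma$ be the thermal state of $G$, with expectations $\langle\cdot\rangle$. If $\langle Q\rangle>2N^{-19}$, then $\langle O\rangle\le0$. So assume that $q^2:=\langle Q\rangle\le2N^{-19}$.

The operator $Y_a$ commutes with $I\otimes G_h$, and $\sigma$ commutes with $G$. Hence $\langle Y_aV\rangle=\langle VY_a\rangle$. Cauchy–Schwarz gives
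$$|\langle VY_a\rangle|\le\Theta q,\qquad\big|\langle Y_aV\rangle-\langle(I-\Pi_a)V\Pi_a\rangle\big|=\Big|\sum_P\langle E_{a,P}\otimes B_P\rangle\Big|\le\Theta q .$$
Since $V-S_aVS_a=2[(I-\Pi_a)V\Pi_a+\mathrm{h.c.}]$, it follows that
$$S(\sigma\|S_a\sigma S_a)=\langle S_aVS_a-V\rangle\le8\Theta q .$$
By Pinsker's inequality, conjugation by any group element moves $\sigma$ by at most $4k\sqrt{\Theta q}$ in trace norm. Therefore $\langle\bar V-V\rangle\le4k\Theta^{3/2}q^{1/2}$.

The state $\bar\sigma$ is invariant under the group, so $\mathrm{Tr}[\bar\sigma(\bar V-V)]=0$. Pinsker's inequality now gives
$$\|\sigma-\bar\sigma\|_1^2\le S(\sigma\|\bar\sigma)+S(\bar\sigma\|\sigma)=\langle\bar V-V\rangle=O(N^{9/2-19/4})=o(1).$$
By (13) and $Q\ge0$, we conclude that $\langle O\rangle\le1/8$ for large $L$. $\square$

## C Proof of Theorem 1 and Corollary 5

The hidden units may correlate different blocks, so we need a concentration bound that does not assume independence.

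**Lemma 8.** *Let $G$ be a $k'$-local QBM on $n$ visible qubits, of weight at most $W$, where $W\ge1$. Let $O_1,\dots,O_r$ be observables of norm at most $R$ on disjoint nonempty sets of visible qubits. Suppose that $\langle O_j\rangle\le a$ in the thermal state of $G+A$, for every Hermitian $A$ acting trivially on the $j$-th set. Then for $0<\lambda\le1/(2k'R)$,*
$$\log\mathrm{Tr}\big(\sigma_ve^{\lambda\sum_jO_j}\big)\le\lambda ar+5(k'\lambda R)^2nW .$$

*Proof.* Let $\Phi=\lambda\sum_jO_j$, and add its terms to $-G$ one at a time. By the Golden–Thompson inequality and Hoeffding's lemma, each raises the log partition function by at most $\lambda a+\lambda^2R^2/2$. Hence
$$\log\mathrm{Tr}\,e^{\Phi-G}\le\log\mathrm{Tr}\,e^{-G}+\lambda ar+\lambda^2R^2r/2.\tag{14}$$

The operator $U(t)=e^{t\Phi}e^{-tG}$ solves $U'=A(t)U$, with $A(t)=\Phi-e^{t\Phi}Ge^{-t\Phi}$. So $U(1)$ is the limit of the ordered products $\prod_{l=1}^me^{A(l/m)/m}$. Every unitarily invariant norm of $e^A$ is at most that of $e^{\mathrm{Re}A}$, where $\mathrm{Re}A=(A+A^\dagger)/2$ [18, Theorem IX.3.1]. Hölder's inequality in the Schatten $m$-norm therefore gives
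$$\mathrm{Tr}(e^\Phi e^{-G})\le\max_{0\le t\le1}\mathrm{Tr}\,e^{\mathrm{Re}A(t)} .$$
Now $\mathrm{Re}A(t)=\Phi-\cosh(t\,\mathrm{ad}_\Phi)G$. The term $G_h$ commutes with $\Phi$, and each other term meets at most $k'$ of the sets. Thus
$$\|\mathrm{Re}A(t)-(\Phi-G)\|\le nW\big(\cosh(2k'\lambda R)-1\big)\le4(k'\lambda R)^2nW .$$
Combining this with (14) and $r\le n$ proves the lemma. $\square$

*Proof of Theorem 1.* Take $\kappa=\max(4,2\alpha)$ and a large integer $\Delta\ge d^{1/\gamma}$. For blocks of height $L$, use the following sequences.

1. For $H^{(1)}$, take $\Delta_{L-1}=\Delta^{d^L}$ and all other $\Delta_h=\Delta$.
2. For $H^{(2)}$, take all $\Delta_h=\Delta$.

Both satisfy the hypothesis of Lemma 2 with $\Gamma=(2d+3)\log\Delta$, uniformly in $L$. Fix $g$, $J\ge(k+1)^\alpha$ and $L_0\ge1$ so that Lemma 4 holds for all $L\ge L_0$.

Let $b_L$ be the size of a block of height $L$. For each $L\ge L_0$, place $r_L=\lfloor n2^{-L}/b_L\rfloor$ noninteracting blocks on the line, and leave the remaining qubits free. Lay out each block and each subtree as an interval.

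A term of strength $w_h$ then spans at most $N_{h+1}^2$ sites, which gives the required decay. The terms on any qubit have total strength at most $J/2+3\le J$. In the second case the degree is bounded.

Given $G$ of weight at most $W$, let $L\ge L_0$ be the least height whose blocks have $N_L\ge W$. Then $d^L=O(\log W)$ in the first case and $d^L=O(W^\gamma)$ in the second. It suffices to prove
$$F(\rho,\sigma_v)\le2\exp(-ne^{-O(d^L)}).\tag{15}$$
If $r:=r_L=0$, then $n<2^Lb_L=e^{O(d^L)}$ and (15) is trivial. Otherwise $r\ge ne^{-O(d^L)}$.

Consider the $j$-th block of height $L$, and regard everything outside it as hidden. For every Hermitian $A$ acting outside the block, $G+A$ is a $k$-local QBM of weight at most $W$. Its couplings on the core do not depend on $A$. Lemma 4 therefore supplies a single observable $O_j$ that works for all $A$, with norm at most $R=e^{O(d^L)}$.

Apply Lemma 8 to $G$ with $O_j$ and $a=1/8$. Apply it also to the target with $-O_j$ and $a=-5/8$. By (1),
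$$\log F^2\le-\lambda r/2+C_1\lambda^2R^2nW$$
for a constant $C_1\ge k+1$. The choice $\lambda=r/(4C_1R^2nW)$ is admissible, and it gives
$$\log F^2\le-\frac{r^2}{16C_1R^2nW}.$$
Since $W\le N_L\le e^{\Gamma d^L}$, this proves (15). $\square$

*Proof of Corollary 5.* Each site lies in $O(\ell^{k-1})$ strings $P$ with $|P|\le k+1$ and $\ell(P)=\ell$. Since $\alpha>k$, the weight of $H$ is bounded.

Fix a block from the preceding proof with $N_L\ge W$. Let $b$ be its size and $R$ the bound on $\|O\|$, and choose $\varepsilon>0$ with $R\sqrt{2\varepsilon}\le1/8$. Choose $D$ so that the terms with $\ell(P)>D$ meeting any $b$ consecutive sites have total norm at most $\varepsilon/2$.

Cut the chain into intervals of length $b+2D$, each with $b$ central sites. The terms with $\ell(P)\le D$ that meet the center lie inside the interval. Call the interval *good* if their coefficients differ from those of $H_{\rm blk}$ by at most $\varepsilon/2$ in total. These events are independent and have a fixed positive probability. Hence there are $\Omega(n)$ good intervals with probability $1-e^{-\Omega(n)}$.

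For a good interval and any $A$ outside its center, $H+A$ is within $\varepsilon$ of $H_{\rm blk}$ plus an operator outside the center. By Pinsker's inequality, the two thermal states are within $\sqrt{2\varepsilon}$ in trace norm. So $\langle O_j\rangle\ge1/2$ in the thermal state of $H+A$, whichever machine defines $O_j$. The argument for (15), with gap $3/8$ in place of $1/2$, gives $F\le e^{-\Omega(n)}$. $\square$

## D Proofs for Training Under Noise

*Proof of Proposition 6.* We adapt the induction used for the Lovász local lemma [19]. Let $\mathcal E_i$ replace qubit $i$ by the maximally mixed state. On that qubit, $\mathcal N_p^{-1}=(\mathrm{id}-p\mathcal E_i)/(1-p)$. It therefore suffices to show that
$$\rho_A=\prod_{i\in A}(\mathrm{id}-p\mathcal E_i)\rho$$
is positive for every set $A$ of qubits. We prove by induction on $|A|$ that $\rho_A/2\le\rho_{A\cup\{i\}}\le\rho_A$ for $i\notin A$.

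Let $H_i$ be the sum of the terms acting on $i$, and let $A'$ be $A$ with the qubits of those terms removed. By induction, $2^{-D}\rho_{A'}\le\rho_A\le\rho_{A'}$.

The maps indexed by $A'$ commute with left and right multiplication by $H_i$. Hence $\rho_{A'}=e^{-H_i}\chi$, where $\chi\ge0$ commutes with $H_i$ and acts trivially on $i$. Therefore
$$0\le\mathcal E_i\rho_A\le\mathcal E_i\rho_{A'}\le e^J\chi\le e^{2J}\rho_{A'}\le2^De^{2J}\rho_A .$$
The assumption on $p$ completes the induction. $\square$

*Proof of Theorem 7.* **The tree.** We need lattice trees that can be grown in many orders, as in [14], and we need them at every scale. Define a spanning tree of the square of side $\ell_a=2^{a+1}-1$, rooted at the middle of its bottom side. For $a=0$ it is one site. For $a\ge1$, take the central row and column, and attach a copy of the preceding tree to the central row in each quadrant. The two lower copies are reflected.

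Let $m=\ell_a^2-1$, and let $h_v$ be the size of the subtree rooted at $v$. For $a\ge1$,
$$\sum_v\log h_v\le\sum_{j\le a}4^{a-j}\cdot4\ell_j\log\ell_j=O(m).$$

**Two probabilities.** Let $\pi(v)$ be the parent of $v$, and set
$$H_\square=\sum_{v\ne\rm root}\big(J|1\rangle\langle1|_v-|0\rangle\langle0|_{\pi(v)}X_v\big).$$
For large $J$ its weight is at most $J$. Its partition function lies between $1$ and $2^{m+1}e^m$. The all-ones string is an eigenvector of energy $Jm$, so its thermal probability is at most $e^{-Jm}$.

Let $x$ be the string with root $0$ and all other bits $1$. Then
$$\langle x|e^{-H_\square}|x\rangle\ge\langle x|e^{-H_\square/2}|0\cdots0\rangle^2 .$$
Every term in the Dyson series of the last amplitude is nonnegative. Keep those in which each non-root qubit flips once during $[0,1/J]$, while its parent equals $0$. Their integrand is at least $e^{-m}$. By the hook formula for trees [14, Lemma 6.2], their volume is $J^{-m}/\prod_{v\neq\rm root}h_v$. Hence $x$ has probability at least $q=(C_2J)^{-2m}$, for an absolute constant $C_2$.

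Take $J$ large enough that $2(C_2J)^2\le e^{\gamma J/12}$. Take the least $a\ge1$ for which $e^{-Jm/2}\le p/10$. Successive values of $m$ differ by a factor of at most $6$, so $Jm\le8J+12\log(10/p)$. It follows that
$$e^{-Jm}\le qp/10,\qquad \frac q{m+1}\ge e^{-\gamma Jm/12}=\Omega(p^\gamma).$$

**The test.** Tile the lattice with $n/(m+1)$ copies of $H_\square$. On each tile, let $\varphi$ be the diagonal operator equal to $1+p/4$ on $x$, to $1/2$ on the all-ones string, and to $1$ elsewhere. Let $e^\Phi$ be the product of these operators.

In the computational basis, the noise flips bits independently with probability $p/2$. Condition on the noiseless string and on all non-root flips. The roots are then independent, and each equals $1$ with probability at least $p/2$. Since $(1-p/2)(1+p/4)+p/4\le1$, every state $\omega$ satisfies
$$\mathrm{Tr}[\mathcal N_p^{\otimes n}(\omega)e^\Phi]\le1.$$
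In the thermal state of one tile,
$$\langle\varphi^{-1}\rangle\le1-qp/5+e^{-Jm}\le1-qp/10 .$$
By (1),
$$F^2\le\exp\Big(-\frac{nqp}{10(m+1)}\Big)\le\exp(-cp^{1+\gamma}n).\qquad\square$$
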